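# A Square-Root Law for the Degree of Invariant Funnels under Lipschitz Uncertainty and Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A funnel is a time-varying invariant set around a nominal trajectory, and computed funnels are usually ellipsoids or other sets of low algebraic degree. This paper determines, up to logarithmic factors, the worst-case degree needed for a funnel to be invariant at all times and to end within a constant factor of the convex hull of the reachable set. The setting is the Lipschitz uncertainty model of funnel synthesis, with linear time-varying feedback, bounded closed-loop coefficients, a fixed state dimension $n$, and a horizon $T$. We construct a funnel from one convex sum-of-squares polynomial of degree $O(\sqrt{T\log T})$. For $n\ge3$, we prove that degree $T^{1/2-o(1)}$ is necessary, even for Boolean combinations of polynomial inequalities. For $n\ge5$, this remains true when the funnel has to withstand only an arbitrarily small fixed fraction of the uncertainty. For homogeneous polynomials, the exponent is $1$ instead of $1/2$. In the worst-case systems, a ball is mapped into itself from each temporal node to the next, so the cost comes from invariance between the nodes.

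## 1. Introduction

A funnel is a time-varying set around a nominal trajectory that the closed-loop state cannot leave. Funnels certify that a planned motion meets its constraints under disturbances, and they allow motions to be chained by fitting the exit of one funnel into the entry of the next [2, 4]. Both uses require a funnel that is not much larger than the set of reachable states.

Funnels are commonly computed as sublevel sets of time-varying Lyapunov functions. Quadratic functions lead to differential linear matrix inequalities [4, 5], and polynomials lead to sum-of-squares (SOS) programs [2, 3, 6]. Kim and Açıkmeşe [1] model the nonlinearity as a Lipschitz uncertainty and use linear feedback. Through matrix copositivity, they obtain finitely many linear matrix inequalities that make an ellipsoidal funnel invariant at all times, and not only at the nodes of a grid.

Their result leaves open what invariance at all times costs. Such a funnel must contain the trajectories from every unreachable point that it has enclosed along the way. Small errors of shape therefore compound, as in the wrapping effect of validated integration [7]. We ask how complicated the funnel must be if the total loss is to stay bounded over a horizon $T$.

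The closest results concern switched linear systems. Stable ones admit polynomial Lyapunov functions [8], but with no uniform bound on the degree [9, 10]. These statements are qualitative and concern time-invariant functions. Quantitatively, forms of degree $d$ approximate any norm in fixed dimension within a factor $1+O(\log d/d)$ [12, 13], and they approximate the joint spectral radius with the same accuracy [11]. One such loss per unit of time suggests a degree of about $T$. Approximation of convex bodies by convex polynomial level sets is studied in [15], and Barvinok [14] uses Chebyshev polynomials to gain a square root in polytopal approximation. These approximations are static. Repeating one at every node does not give invariance between the nodes, and the resulting error bound diverges as the grid is refined.

This paper proves the following for the uncertainty model of [1], with linear feedback, bounded closed-loop coefficients, and fixed dimension $n$.

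1. One convex SOS polynomial of degree $O(\sqrt{T\log T})$ defines a funnel that stays within a constant factor of the convex hull of the reachable set at every time (Theorem 1).
2. For $n\ge3$, degree $T^{1/2-o(1)}$ is necessary in the worst case, for all semialgebraic funnels. For $n\ge5$, reducing the uncertainty by any fixed factor does not help (Theorem 2).
3. In the same dimensions, homogeneous polynomials need degree $T^{1-o(1)}$ (Theorem 3), and degree $O(T)$ suffices. Thus homogeneity squares the required degree, even for dynamics that are linear in the state.

The construction combines averaging over the polar body, as in [13], with Chebyshev acceleration, as in [14]. The new step is to charge the loss of invariance to a change of volume and to repay it by a very slow dilation. The lower bounds use the description of a polygon by successive reflections due to Ben-Tal and Nemirovski [16]. They also use the amplification of a bias by iterated products, familiar from the coin problem for branching programs [17, 18].

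### 1.1. Notation

The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and the induced matrix norm is $\|\cdot\|$. The first coordinate vector is $e_1$. A *symmetric body* is a compact convex set $\mathcal R=-\mathcal R$ with nonempty interior. Its polar is $\mathcal R^\circ=\{p: p^\top y\le1\ \text{for all } y\in\mathcal R\}$, and its gauge is $\|y\|_{\mathcal R}=\max_{p\in\mathcal R^\circ}p^\top y$. The Chebyshev polynomial of degree $k$ is $\mathsf T_k$. A *form* is a homogeneous polynomial. Constants $C_\vartheta$ depend only on $\vartheta$ and may change between occurrences.

## 2. Invariance of funnel

### 2.1. Nonlinear systems and the uncertainty model

Consider $\dot x=f(t,x,u,w)$ on $[0,T]$, with $x\in\mathbb R^n$ and $|w|\le1$. Let $(\bar x,\bar u,0)$ be a nominal trajectory, let $\eta=x-\bar x$, and apply the feedback $u=\bar u+K(t)\eta$. Following [1], the deviation is described by

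$$
\dot\eta=A(t)\eta+F(t)w+\sum_iE_i(t)\,\delta\phi_i,\qquad |\delta\phi_i|\le|C_i(t)\eta+G_i(t)w|. \tag{1}
$$

The feedback is included in $A$ and $C_i$, and the Lipschitz constants are included in $E_i$. All coefficients are piecewise continuous. Invariance for (1) implies invariance for the nonlinear system when the Lipschitz bounds hold on a neighborhood of the funnel.

Writing $\delta\phi_i=\Delta_i(C_i\eta+G_iw)$ turns (1) into

$$
\dot\eta=M(t)\eta+m(t),\qquad (M(t),m(t))\in\mathcal U(t), \tag{2}
$$

where

$$
\mathcal U(t)=\Big\{\Big(A+\sum_iE_i\Delta_iC_i,\ \big(F+\sum_iE_i\Delta_iG_i\big)w\Big):\ \|\Delta_i\|\le1,\ |w|\le1\Big\}.
$$

The system *at level* $\vartheta\in(0,1]$ has the bounds $\|\Delta_i\|\le\vartheta$ and $|w|\le\vartheta$ instead. The level is $1$ unless stated otherwise.

Each measurable choice of $(M,m)$ on $[s,t]$ defines an affine *transition map* $\eta\mapsto\Phi\eta+v$. Reversing the sign of $w$ shows that $\eta\mapsto\Phi\eta-v$ is also a transition map.

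### 2.2. Funnels and their degree

A family of sets $\mathcal F(t)\subseteq\mathbb R^n$ is a *funnel* if every transition map from $s$ to $t$ sends $\mathcal F(s)$ into $\mathcal F(t)$, for all $s\le t$. We use three classes of funnels.

- A funnel has *degree at most* $d$ if each $\mathcal F(t)$ is a Boolean combination of polynomial inequalities whose degrees sum to at most $d$. This includes polynomial sublevel sets, polytopes with $d$ facets, and unions and intersections of $d/2$ ellipsoids. No regularity in $t$ is required.
- A funnel is *homogeneous of degree* $d$ if $\mathcal F(t)=\{V(t,\cdot)\le1\}$, where each $V(t,\cdot)$ is a nonnegative form of the same even degree $d\ge2$. The funnels of [1] are the case $d=2$.
- A funnel is *convex* if its sections are symmetric bodies that vary continuously in the Hausdorff metric.

Given a symmetric body as the entry set, the *reachable hull* at time $t$ is the closed convex hull of the states reachable from it. Since transition maps are affine, the reachable hull is a convex funnel. It is the smallest convex funnel containing the entry set.

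### 2.3. A volume inequality

Fix a convex funnel $\mathcal R(t)$, write $P(t)=\mathcal R(t)^\circ$, and define

$$
\Lambda(t)=\log\frac{\operatorname{vol}P(0)}{\operatorname{vol}P(t)}-\int_0^t\min_{(M,m)\in\mathcal U(s)}\operatorname{tr}M\,ds. \tag{3}
$$

This continuous function measures the horizon without reference to coordinates. Suppose that $\|M\|\le2$ and $|m|\le2$, and that $\mathcal R$ is the reachable hull from $\mathbb B$. Then $\mathcal R(t)\subseteq e^{4t}\mathbb B$ and $|\operatorname{tr}M|\le2n$, so

$$
\Lambda(t)\le6nt. \tag{4}
$$

For an even, convex, nonnegative polynomial $\psi$ in one variable, define

$$
W(t,y)=\frac1{\operatorname{vol}P(t)}\int_{P(t)}\psi(p^\top y)\,dp. \tag{5}
$$

This is a convex polynomial in $y$. It is SOS because $\psi$ is a sum of two squares.

**Lemma 1.** *The function $\Lambda$ is nondecreasing. Let $\eta\mapsto\Phi\eta+v$ be a transition map from $s$ to $t$, let $c\ge\psi(1)$, and let $0\le\lambda\le1$. Then, for all $y$,*

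$$
W(t,\Phi y+\lambda v)+c\le e^{\Lambda(t)-\Lambda(s)}\big(W(s,y)+c\big). \tag{6}
$$

*Proof.* Put $v'=\lambda v$. Both sets $\Phi\mathcal R(s)\pm v$ lie in $\mathcal R(t)$, so every $p\in P(t)$ satisfies

$$
\max_{\eta\in\mathcal R(s)}p^\top\Phi\eta+|p^\top v'|\le1.
$$

The first term is positive for $p\neq0$. Hence $|p^\top v'|<1$, and

$$
p\mapsto p'=\frac{\Phi^\top p}{1-|p^\top v'|}
$$

maps $P(t)$ into $P(s)$. This map is injective. Almost everywhere, its Jacobian is

$$
\det\Phi\,(1-|p^\top v'|)^{-n-1}\ \ge\ \det\Phi\,(1+|p^\top v'|).
$$

Let $\Theta=\operatorname{vol}P(s)/(\det\Phi\,\operatorname{vol}P(t))$, and let $\mathbb E$ denote the average over $p\in P(t)$. A change of variables gives

$$
1+\mathbb E|p^\top v'|\le\Theta,\qquad \mathbb E\,\psi(p'^\top y)\le\Theta\,W(s,y).
$$

The number $p^\top(\Phi y+v')$ is a convex combination of $p'^\top y$ and one of $\pm1$, with weights $1-|p^\top v'|$ and $|p^\top v'|$. Convexity and nonnegativity of $\psi$ yield

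$$
W(t,\Phi y+v')\le\Theta\,W(s,y)+c(\Theta-1).
$$

Finally, $\det\Phi=\exp\int_s^t\operatorname{tr}M$ gives $1\le\Theta\le e^{\Lambda(t)-\Lambda(s)}$. ∎

We also need a lower bound on $W$. Let $r=\|y\|_{\mathcal R(t)}$, and choose $p_0\in P(t)$ with $p_0^\top y=r$. For $0<\zeta\le1/2$, the subset $(1-\zeta)p_0+\zeta P(t)$ of $P(t)$ has relative volume $\zeta^n$. On this subset, $p^\top y\ge(1-2\zeta)r$. Therefore

$$
W(t,y)\ge\zeta^n\,\psi\big((1-2\zeta)\|y\|_{\mathcal R(t)}\big). \tag{7}
$$

## 3. Polynomial funnel construction

### 3.1. Homogeneous funnels

The classical choice $\psi(s)=s^d$ provides a baseline.

**Proposition 1.** *For every convex funnel $\mathcal R$ and every even $d\ge2$, there is a homogeneous funnel of degree $d$ such that*

$$
\mathcal R(t)\subseteq\mathcal F(t)\subseteq\exp\Big(\frac{\Lambda(t)+(n+1)\log4d}{d}\Big)\mathcal R(t),\qquad t\in[0,T].
$$

*Proof.* Take $\psi(s)=s^d$ and $\mathcal F(t)=\{W(t,\cdot)\le2e^{\Lambda(t)}-1\}$. Lemma 1 with $c=1$ gives invariance. The first inclusion holds because $W(t,\cdot)\le1$ on $\mathcal R(t)$. With $\zeta=1/(4d)$, (7) gives $W(t,y)\ge\frac12(4d)^{-n}\|y\|_{\mathcal R(t)}^d$, which proves the second. ∎

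### 3.2. A Chebyshev profile

Shrinking the argument of a form by a fraction $1/d$ reduces its value by a constant factor. We now choose $\psi$ so that a fraction of about $1/d^2$ has this effect near the boundary of the funnel.

Let $k$ be a positive integer, and set

$$
\beta=(2n+5)\log4k,\qquad\kappa=k^2/\beta,\qquad s_*=\cosh(\beta/k).
$$

Assume $k\ge\beta$. For the rest of Section 3, let $W$ be defined by

$$
\psi(s)=\int_0^s(s-\sigma)\,\mathsf T_k(\sigma)^2\,d\sigma. \tag{8}
$$

This polynomial is even, convex, nonnegative, and of degree $2k+2$. It satisfies $\psi(0)=0$, $\psi(1)\le1/2$, and $\psi'(1)\le1$.

**Lemma 2.** *For every $t$ and $y$:*

*(a) if $\|y\|_{\mathcal R(t)}\le1$, then $W(t,y)\le1/2$;*

*(b) if $\|y\|_{\mathcal R(t)}\ge s_*$, then $W(t,y)>4$;*

*(c) if $W(t,y)\le4$ and $r\ge0$, then $W(t,e^{-r}y)-2\le e^{-\kappa r}\big(W(t,y)-2\big)$.*

*Proof.* Part (a) follows from $\psi(1)\le1/2$.

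For (b), put $\alpha_*=\beta/k\le1$ and $a=s_*-1$. Then $1/(2k^2)\le a\le1$. With $\zeta=a/8$, we have $(1-2\zeta)s_*\ge1+a/2$. Also $1+a/4\ge\cosh(\alpha_*/2)$, because $\sinh(\alpha_*/2)\ge2\sinh(\alpha_*/4)$.

Since $\mathsf T_k(\cosh\alpha)=\cosh k\alpha$, restricting the integral (8) to $[1+a/4,1+a/2]$ gives

$$
\psi(1+a/2)\ge\frac{a^2}{32}\cosh^2(\beta/2)\ge\frac{a^2e^\beta}{128}.
$$

By (7),

$$
W(t,y)\ge\tfrac12(a/8)^{n+2}e^\beta\ge\tfrac12(4k)^{-2n-4}(4k)^{2n+5}=2k>4.
$$

For (c), let $s=\cosh\alpha$ with $0<\alpha\le\alpha_*$. Concavity of $\tanh$ gives $\tanh k\alpha\ge0.76\,\alpha/\alpha_*$, and $\sinh\alpha\le1.18\,\alpha$. Hence

$$
\frac{\psi'''(s)}{\psi''(s)}=\frac{2k\tanh k\alpha}{\sinh\alpha}\ge\frac k{\alpha_*}=\kappa.
$$

One integration from $1$ gives $\psi''(s)\ge\kappa(\psi'(s)-\psi'(1))$. A second gives

$$
\psi'(s)\ge\kappa\big(\psi(s)-\psi(1)-(s-1)\psi'(1)\big)\ge\kappa(\psi(s)-2),\qquad 1\le s\le s_*.
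$$

For $|s|\le1$, we have $s\psi'(s)\ge0$ and $\psi(s)\le2$. Thus $s\psi'(s)\ge\kappa(\psi(s)-2)$ whenever $|s|\le s_*$.

If $W(t,y)\le4$, part (b) shows that $|p^\top y|\le s_*$ for all $p\in P(t)$. The same holds with $e^{-r}y$ in place of $y$. Averaging over $p$ gives

$$
\frac d{dr}W(t,e^{-r}y)\le-\kappa\big(W(t,e^{-r}y)-2\big),
$$

and integration proves (c). ∎

### 3.3. Invariance

For $\mu\ge0$, define

$$
\rho(t)=\exp\frac{4\Lambda(t)+\mu t}{\kappa},\qquad U(t,\eta)=W\big(t,\eta/\rho(t)\big). \tag{9}
$$

**Lemma 3.** *Let $s\le t$ satisfy $\Lambda(t)-\Lambda(s)\le1/10$, and let $c\in[2.9,3.1]$. Every trajectory of (2) with $U(s,\eta(s))\le c$ satisfies*

$$
U(t,\eta(t))-2\le e^{-\mu(t-s)}(c-2).
$$

*Proof.* Write $h=\Lambda(t)-\Lambda(s)$ and $\eta(t)=\Phi\eta(s)+v$. Put $y=\eta(t)/\rho(s)$. Since $\rho(s)\ge1$, Lemma 1 applies with $\lambda=1/\rho(s)$ and gives

$$
W(t,y)\le(c+\tfrac12)e^h-\tfrac12<4.
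$$

Because $c+\frac12\le4(c-2)$,

$$
W(t,y)-2\le(c-2)\big(1+4(e^h-1)\big)\le(c-2)e^{4h}.
$$

Now apply Lemma 2(c) with $r=\log(\rho(t)/\rho(s))$, for which $\kappa r=4h+\mu(t-s)$. ∎

**Theorem 1.** *Let $\mathcal R$ be a convex funnel of (1), for example a reachable hull. Let $k\ge\beta=(2n+5)\log4k$. There are convex SOS polynomials $V(t,\cdot)$ of degree $2k+2$, continuous in $t$ and vanishing at the origin, such that $\mathcal F(t)=\{V(t,\cdot)\le1\}$ is a funnel and*

$$
\mathcal R(t)\subseteq\mathcal F(t)\subseteq\exp\Big(\frac{4\beta\Lambda(t)+\beta^2}{k^2}\Big)\mathcal R(t),\qquad t\in[0,T]. \tag{10}
$$

*Proof.* Take $\mu=0$ and $V=U/3$. Since $\Lambda$ is continuous, any time interval splits into finitely many pieces on which $\Lambda$ increases by at most $1/10$. Lemma 3 with $c=3$ gives invariance. Parts (a) and (b) of Lemma 2 give

$$
\mathcal R(t)\subseteq\mathcal F(t)\subseteq\rho(t)s_*\mathcal R(t),
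$$

and $s_*\le\exp(\beta^2/k^2)$. ∎

**Remark 1.** Let $0<\varepsilon\le1$ and $\mathcal L=\log\big(2n(1+\Lambda(T))/\varepsilon\big)$. The factor in (10) is at most $1+\varepsilon$ at degree

$$
O\Big(\sqrt{n\Lambda(T)\mathcal L/\varepsilon}+n\mathcal L/\sqrt\varepsilon\Big),
$$

with an absolute constant. Since (10) holds at every time, the funnel meets every state and input constraint met by $(1+\varepsilon)\mathcal R(t)$ under the same feedback. This includes the times between nodes.

### 3.4. First-order hold

The piecewise linear time dependence used in [1] does not require a higher degree.

**Proposition 2.** *In Theorem 1, suppose that the coefficients of (1) are continuous, and let $\mu>0$. On every sufficiently fine uniform grid, $V$ can be chosen affine in $t$ between the nodes, at the cost of a further factor $e^{\mu t/\kappa}$ in (10).*

*Proof.* Let $\tilde U$ interpolate (9) linearly between nodes $t_i$ with spacing $h$. As $h\to0$, its coefficients converge uniformly to those of $U$. It is convex in $\eta$, SOS, and zero at the origin. For small $h$, Lemma 2(a,b) therefore gives

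$$
\mathcal R(t)\subseteq\{\tilde U(t,\cdot)\le3\}\subseteq\{\tilde U(t,\cdot)\le3.05\}\subseteq\rho(t)s_*\mathcal R(t).
$$

Take $t\in(t_i,t_{i+1})$, a pair $(M,m)\in\mathcal U(t)$, and $\eta$ with $|\tilde U(t,\eta)-3|\le0.05$. These data lie in a fixed compact set, so all estimates below are uniform. For small $h$, we have $U(t_i,\eta)\in[2.9,3.1]$.

Hold the values of $\Delta_i$ and $w$ that produce $(M,m)$ constant on $[t_i,t_{i+1}]$. The trajectory from $\eta$ then ends at $\eta+h(M\eta+m)+o(h)$. Apply Lemma 3 with $c=U(t_i,\eta)$ and divide by $h$ to obtain

$$
\partial_t\tilde U(t,\eta)+\nabla\tilde U(t,\eta)^\top(M\eta+m)\le-0.9\mu+o(1)<0.
$$

Thus $\{\tilde U\le3\}$ is a funnel, and $V=\tilde U/3$ has the stated properties. ∎

## 4. Worst-case systems

Throughout this section, assume that

$$
n\ge3\ \text{ and }\ \vartheta=1,\qquad\text{or}\qquad n\ge5\ \text{ and }\ 0<\vartheta\le1. \tag{11}
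$$

Write $\eta=(y,z)$ with $y\in\mathbb R^2$ and $z\in\mathbb R^{n-2}$. Let $S(\sigma)=\operatorname{diag}(1,\sigma)$. For a $2\times2$ matrix $H$, let $\hat H=\operatorname{diag}(H,0)$ be its extension by zero to $\mathbb R^n$.

### 4.1. Realization of uncertain matrix products

The next lemma realizes a family of matrix products. The full uncertainty produces almost nothing outside the family, while the reduced uncertainty already produces all of it.

**Lemma 4.** *Let $j\ge1$, and let $B_0,\dots,B_j$ be $2\times2$ matrices of norm at most $2$. Suppose that*

$$
H_\sigma=B_jS(\sigma_j)\cdots B_1S(\sigma_1)B_0
$$

*has norm at most $2$ for all $\sigma\in[-1,1]^j$. Let $0<\gamma\le1/40$. There is a system (1), without disturbance and with $\|M\|\le2$, on an interval of length at most $C_\vartheta(j+\log(1/\gamma))^{4+2/\vartheta}$, with the following properties.*

*(a) At level $1$, every transition matrix over this interval is within $5\gamma$ of some $\hat H_\sigma$.*

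*(b) At level $\vartheta$, there is a trajectory from $(y,0)$ to $(H_\sigma y,0)$ whenever $|H_\sigma y|\ge|y|/4$.*

*Proof.* Put

$$
\zeta=\frac{\gamma\vartheta}{8(1+j2^{j+2})},\qquad q=\lceil\log_2(1/\zeta)\rceil.
$$

Then $j\le q\le C_\vartheta(j+\log(1/\gamma))$.

*Step 1: a gain that saturates.* A *run* consists of the dynamics

$$
\dot z_1=-(1+\delta(t))z_1,\qquad|\delta(t)|\le1,
$$

for a time $L$, with all other coordinates constant. This is (1) with one scalar channel. It multiplies $z_1$ by a gain $g_1\in[0,1]$. A *word* is a finite product of runs and of fixed matrices with norm at most $4$ and nonnegative determinant.

Let $\mathcal G_1$ be a run. Let $\mathcal G_{i+1}$ be the word consisting of $r_i$ repetitions of the three operations

$$
z_i\leftarrow z_{i+1};\qquad\mathcal G_i;\qquad z_{i+1}\leftarrow z_{i+1}-z_i.
$$

By induction, $\mathcal G_i$ changes only $z_1,\dots,z_i$, and it multiplies $z_i$ by a gain $g_i\in[0,1]$ that depends only on $\delta$. Indeed, $g_{i+1}$ is the product of the factors $1-g_i$ over the repetitions.

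If $\vartheta=1$, take $i_*=1$ and $L=q$. The constant signals $\delta=\pm1$ give $g_1=e^{-2q}\le\zeta$ and $g_1=1$.

If $\vartheta<1$, take $i_*=3$ and

$$
L=\frac{\log8q}{2\vartheta},\qquad r_1=\big\lfloor\tfrac12e^{L(1+\vartheta)}\big\rfloor,\qquad r_2=q.
$$

For $\delta\equiv\vartheta$, Bernoulli's inequality gives $g_2\ge1/2$, so $g_3\le2^{-q}\le\zeta$. For $\delta\equiv-\vartheta$, the bound $r_1\ge\frac14e^{L(1+\vartheta)}$ gives

$$
g_2\le\exp(-e^{2L\vartheta}/4)=e^{-2q},\qquad g_3\ge1-qe^{-2q}\ge1-\zeta.
$$

In both cases, continuity shows that constant signals in $[-\vartheta,\vartheta]$ produce every value $g_{i_*}\in[\zeta,1-\zeta]$.

*Step 2: the product.* The word

$$
z_{i_*}\leftarrow y_2;\qquad\mathcal G_{i_*};\qquad(y_2,z)\leftarrow(2z_{i_*}-y_2,\,0)
$$

equals $\hat S(2g_{i_*}-1)$. Interleave $j$ copies of it with the matrices $\hat B_i$. For every signal with $|\delta|\le1$, the resulting word equals $\hat H_\sigma$ for some $\sigma\in[-1,1]^j$.

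At level $\vartheta$, any prescribed $\sigma$ is attained within $2\zeta$ in each coordinate. The corresponding matrix is then attained within $j2^{j+2}\zeta$. Since $r_1\le(8q)^{1/\vartheta}$, the word has $J\le C_\vartheta q^{2+1/\vartheta}$ factors.

*Step 3: continuous time.* Put $D=2J+\log(1/\zeta)$. Each fixed factor has nonnegative determinant, so it has a singular value decomposition whose orthogonal factors are rotations. Raise every singular value below $e^{-D}$ to $e^{-D}$.

Each rotation is generated in time $\pi$ by a constant matrix $A$ with $\|A\|\le1$. The modified diagonal factor is generated in time $D$ in the same way. All factors have norm at most $4$. The resulting transition matrix therefore differs from the word by at most $J4^{J-1}e^{-D}\le\zeta$. The duration is at most

$$
J(L+D+2\pi)\le C_\vartheta q^{4+2/\vartheta}.
$$

*Step 4: exact correction.* Append one unit of time with $\dot\eta=\gamma\Delta\eta$ and $\|\Delta\|\le1$. Its transition matrices are within $2\gamma$ of the identity. The total error at level $1$ is at most $2\gamma(2+\zeta)+\zeta\le5\gamma$, which proves (a).

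For (b), assume $y\ne0$. Steps 2 and 3 bring $(y,0)$ within $\gamma\vartheta|y|/8$ of the target $(H_\sigma y,0)$. On the segment from that point to the target, $|\eta|\ge|y|/8$. Traversing the segment in unit time thus requires only $|\dot\eta|\le\gamma\vartheta|\eta|$, which is allowed at level $\vartheta$. ∎

We apply the lemma to two families satisfying

$$
\|H'_{\sigma'}H_\sigma\|\le\chi<1\qquad\text{for all }\sigma,\sigma'. \tag{12}
$$

Take $\gamma=(1-\chi)/40$. Run the system for $H$, then the system for $H'$, and repeat periodically. Let $\tau$ be the period and $\tau_1$ the duration of its first part. At level $1$, every transition matrix from $0$ to $\tau$ has norm at most $\chi+20\gamma+25\gamma^2<1$. The system is therefore exponentially stable, and it maps $\mathbb B$ into $\mathbb B$ from each node $N\tau$ to the next.

### 4.2. Semialgebraic funnels

**Theorem 2.** *Assume (11), and let $d\ge1$. There is a periodic system (1), without disturbance, with $\|M\|\le2$ and period $\tau\le C_\vartheta(\log4d)^{4+2/\vartheta}$, with the following properties.*

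*(a) At level $1$, every transition map from $0$ to $\tau$ sends $\mathbb B$ into $\mathbb B$.*

*(b) If $\mathcal F$ is a funnel at level $\vartheta$ of degree at most $d$, and $e_1\in\mathcal F(0)$, then $\mathcal F(N\tau)$ contains a point of norm at least $\exp\big(N/(7d^2)\big)$ for every integer $N\ge0$.*

*Proof.* Choose $\nu=2^j$ with $2d<\nu\le4d$, so that $\nu\ge4$. Let $Q(\alpha)$ be the planar rotation by $\alpha$. For $i$ modulo $\nu$, define

$$
v_i=Q(2\pi i/\nu)e_1,\qquad u_i=Q(\pi/\nu)v_i.
$$

These are the vertices and the edge normals of a regular polygon. Put $\alpha_l=\pi(2^l-1)/\nu$ and

$$
O_\sigma=\big[Q(\alpha_j)S(\sigma_j)Q(-\alpha_j)\big]\cdots\big[Q(\alpha_1)S(\sigma_1)Q(-\alpha_1)\big].
$$

The $l$th factor is the identity when $\sigma_l=1$. When $\sigma_l=-1$, it is the reflection $v_i\mapsto v_{2^l-1-i}$. By induction, the first $l$ factors with signs $\sigma_1,\dots,\sigma_l$ send $v_0$ to exactly the vertices $v_0,\dots,v_{2^l-1}$. Hence $O_\sigma e_1$ ranges over all vertices as $\sigma$ ranges over $\{\pm1\}^j$. Since it is affine in each $\sigma_l$, it lies in the polygon for all $\sigma\in[-1,1]^j$.

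Set $\chi=1-\nu^{-2}$ and

$$
H_\sigma=O_\sigma e_1e_1^\top,\qquad H'_\sigma=\frac{\chi}{\cos(\pi/\nu)}\,e_1e_1^\top O_\sigma^\top Q(-\pi/\nu).
$$

Both families satisfy the hypotheses of Lemma 4. Since $|u_i^\top v_l|\le\cos(\pi/\nu)$ for all $i,l$, they also satisfy (12). The associated periodic system has the stated period and property (a).

Suppose that $se_1\in\mathcal F(N\tau)$ with $s>0$. By Lemma 4(b), all $\nu$ points $(sv_i,0)$ belong to $\mathcal F(N\tau+\tau_1)$. We claim that some point $(su_i,0)$ belongs to it as well.

Restrict the polynomials defining this set to the circle $\{(y,0):|y|=s\}$. They become trigonometric polynomials. Those that do not vanish identically have at most $2d$ zeros in total, and membership in the set is constant on any arc free of these zeros.

The points $sv_i$ and $su_i$ alternate around the circle. If the claim failed, each of the $2\nu$ closed arcs between consecutive points would contain a zero. A zero belongs to at most two such arcs, so there would be at least $\nu>2d$ zeros. This proves the claim.

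Choose $\sigma$ with $Q(\pi/\nu)O_\sigma e_1=u_i$. By Lemma 4(b),

$$
\frac{\chi}{\cos(\pi/\nu)}\,se_1\in\mathcal F((N+1)\tau).
$$

Finally,

$$
\frac{\chi}{\cos(\pi/\nu)}\ge\Big(1-\frac1{\nu^2}\Big)\Big(1+\frac{\pi^2}{2\nu^2}\Big)\ge1+\frac3{\nu^2}\ge1+\frac3{16d^2}\ge e^{1/(7d^2)}.
$$

Induction on $N$ proves (b). ∎

**Remark 2.** If $\delta$ and $\Delta$ are regarded as bounded disturbances, this example is an exact bilinear system. The loss therefore does not come from Lipschitz estimates, the S-procedure, or time discretization. For $d=2$ and $n\ge5$, the theorem shows that no universal reduction of the uncertainty prevents ellipsoidal funnels from growing exponentially on an exponentially stable system.

### 4.3. Homogeneous funnels

For forms, a single corner causes a larger loss.

**Lemma 5.** *Let $d\ge2$, $\ell=\log4d$, and $b\ge0$. If a real polynomial $g$ satisfies*

$$
b(1+|s|)^d\le g(s)\le(1+|s|)^d\qquad\text{for all }s\in\mathbb R,
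$$

*then $b\le1-1/(120\ell^2)$.*

*Proof.* Assume $g\ne0$, and put $r=1/(d\ell)$. Factoring $g$ into linear factors gives the Poisson inequality

$$
\log|g(u+iv)|\le\frac1\pi\int_{\mathbb R}\frac{\log|g(u+|v|s)|}{1+s^2}\,ds,\qquad v\ne0.
$$

Splitting the following integral at $s=1/r$ gives

$$
\int_0^\infty\frac{\log(1+rs)}{1+s^2}\,ds\le\frac r2\log(1+r^{-2})+2r\log2\le r\big(\log(1/r)+2\big).
$$

We have $\ell>2$ and $\log(1/r)\le2\ell$. On the complex disk of radius $r$, it follows that

$$
\log|g|\le dr+\frac{2dr}\pi(2\ell+2)<3.
$$

Thus $|g|<21$ on this disk. For $0<\lambda\le1/2$, Cauchy's coefficient estimates give

$$
g(\lambda r)+g(-\lambda r)-2g(0)\le\frac{42\lambda^2}{1-\lambda^2}\le56\lambda^2.
$$

By hypothesis, the left side is at least $2b(1+\lambda/\ell)-2$. Taking $\lambda=1/(56\ell)$ yields

$$
b\le\frac{1+1/(112\ell^2)}{1+1/(56\ell^2)}\le1-\frac1{120\ell^2}.\qquad∎
$$

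**Theorem 3.** *Assume (11), and let $d\ge2$. There is a periodic system with the coefficient bounds, period bound, and property (a) of Theorem 2, such that the following holds. If $\mathcal F$ is a homogeneous funnel at level $\vartheta$ of degree at most $d$, and $e_1\in\mathcal F(0)$, then $\mathcal F(N\tau)$ contains a point of norm at least*

$$
\exp\Big(\frac N{240\,d\log^24d}\Big).
$$

*Proof.* Put $c=1/(120\log^24d)$ and $\chi=1-c/(2d)$. Use the families

$$
H_\sigma=S(\sigma_2)\,\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}S(\sigma_1)\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad H'_{\sigma'}=\chi\begin{bmatrix}1&1\\0&0\end{bmatrix}S(\sigma').
$$

The second column of $H_\sigma$ is zero. Its first column is $\frac12\big(1+\sigma_1,\ \sigma_2(1-\sigma_1)\big)$, which has $\ell_1$ norm at most $1$. Hence (12) holds, and we take the associated periodic system.

Let $\mathcal F=\{V\le1\}$ have degree $d'\le d$. Scalar multiples of trajectories are trajectories, so homogeneity and invariance imply that $V$ is nonincreasing along every trajectory at level $\vartheta$.

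For each real $s$, Lemma 4(b) supplies two trajectories. The first part of the period takes $e_1$ to $(1,s,0)/(1+|s|)$. The second part takes $(1,s,0)$ to $\chi(1+|s|)e_1$. With $a_N=V(N\tau,e_1)$, we obtain

$$
a_{N+1}\chi^{d'}(1+|s|)^{d'}\le V\big(N\tau+\tau_1,(1,s,0)\big)\le a_N(1+|s|)^{d'}.
$$

If $a_N=0$, then $a_{N+1}=0$. Otherwise, Lemma 5 gives $a_{N+1}\chi^{d'}\le(1-c)a_N$. Since $\chi^{d'}\ge1-c/2$, both cases give $a_{N+1}\le(1-c/2)a_N$. Thus $a_N\le e^{-cN/2}$, and $e^{cN/(2d)}e_1\in\mathcal F(N\tau)$. ∎

### 4.4. The required degree

Fix $n$, $\vartheta$, and a tolerance $\Gamma>1$. Consider all systems (1) on $[0,T]$ with $\|M\|\le2$ and $|m|\le2$ at level $1$. For each, let $\mathcal R$ be the reachable hull from $\mathbb B$ at level $1$.

Let $d_*(T)$ be the least $d$ for which every such system has a funnel at level $\vartheta$, of degree at most $d$, with

$$
\mathbb B\subseteq\mathcal F(0),\qquad\mathcal F(T)\subseteq\Gamma\,\mathcal R(T).
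$$

Define $d_{\rm hom}(T)$ in the same way using homogeneous funnels.

**Theorem 4.** *Assume (11). There are constants $c,C>0$, depending on $n,\vartheta,\Gamma$, such that for all large $T$,*

$$
\frac{c\sqrt T}{(\log T)^{2+1/\vartheta}}\le d_*(T)\le C\sqrt{T\log T},\qquad\frac{c\,T}{(\log T)^{6+2/\vartheta}}\le d_{\rm hom}(T)\le CT.
$$

*Proof.* A funnel at level $1$ is also a funnel at level $\vartheta$. The upper bounds therefore follow from Theorem 1, Proposition 1, and (4).

For the first lower bound, take the system of Theorem 2 with $d=d_*(T)$. The upper bound on $d$ gives $\tau=O((\log T)^{4+2/\vartheta})$. Run $N=\lfloor T/\tau\rfloor$ periods, and use zero dynamics for the remaining time. Then $\mathcal R(T)\subseteq\mathbb B$, so Theorem 2(b) forces $N/(7d^2)\le\log\Gamma$. This gives the stated bound. The same argument with Theorem 3 gives the bound on $d_{\rm hom}(T)$. ∎

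**Remark 3.** Theorem 1 gives an explicit formula in terms of the moments of $\mathcal R(t)^\circ$. It does not give a convex program for finding the polynomial, and its accuracy is relative to the model (1) under the given linear feedback. The lower bounds concern descriptions in the state variables. A set described as a projection may have a shorter description in additional variables, as the polygon of Theorem 2 does [16].

## 5. Conclusion

This paper determines the worst-case degree of funnels that are invariant at all times, for the Lipschitz uncertainty model under linear feedback. With bounded coefficients and fixed dimension $n\ge3$, the degree needed for a constant loss at the exit is $T^{1/2+o(1)}$, and a single convex SOS polynomial attains it. Homogeneous polynomials need degree $T^{1+o(1)}$. For $n\ge5$, both exponents are unchanged when the uncertainty is reduced by any fixed factor. The exact logarithmic factors, the lower bounds in the remaining small dimensions, and the extension to nonlinear feedback are not settled here. Another open question is whether a convex synthesis method can attain the square-root degree.
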